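# Higher-order conditions for strict efficiency: when is the gap generically empty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** I. Ginchev gave higher-order optimality conditions for vector problems ordered by an arbitrary closed convex cone with nonempty interior. We ask whether the conditions of some finite order decide the efficiency of every point of a generic smooth problem with $n$ variables and $m$ objectives. Put $d=\min\{n,m-1\}$. The answer is affirmative for all pointed cones of this kind if and only if $d\le 2$, and then order four suffices. For $d\ge3$ we construct positively curved cones of class $\mathcal C^{d-1}$ and open sets of smooth problems in which an efficient point and a non-efficient point remain undecided at all orders. For positively curved cones of class $\mathcal C^{d-1,\alpha}$, $\alpha>0$, a finite order generically decides all points at which the Jacobian has rank at least $d$. It decides all points if $m\ge 2n-1$ or $n\ge 2m-4$.

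*Key words:* vector optimization, higher-order optimality conditions, strict efficiency, non-polyhedral cones, generic properties.

*Math. Subject Classification:* 90C46, 90C29, 58K25.

## 1 Introduction

Throughout, $f:\mathbb R^n\to\mathbb R^m$ is a smooth ($\mathcal C^\infty$) map and $C\subset\mathbb R^m$ is a pointed closed convex cone with nonempty interior. Our subject is the problem
$$\min\nolimits_C f(x).\tag{1}$$
A point $x^0$ is a *w-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x$ near $x^0$. It is a *strict minimizer* if $f(x)-f(x^0)\notin -C$ for all $x\neq x^0$ near $x^0$. It is an *i-minimizer* (strictly efficient point) *of order* $\nu$ if, for some $c>0$ and all $x$ near $x^0$,
$$\operatorname{dist}(f(x)-f(x^0),-C)\ge c|x-x^0|^\nu .$$

Ginchev [3], improving on Luu and Kien [8], characterizes the i-minimizers of each order by the derivatives introduced in [2]. The same derivatives give necessary conditions for w-minimizers. The conditions of order $\nu$ thus accept a point, reject it, or leave it undecided. We call the set of undecided points the *gap* of order $\nu$.

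With one objective, the gap of order two disappears after a generic perturbation. With several objectives the minimizers come in continua, and degenerate ones cannot be perturbed away. Does some finite order still close the gap?

For $C=\mathbb R^m_+$, jets of finite order are known to determine the local Pareto optima of generic maps. This goes back to the work of Wan [15] and de Melo [9] on Smale's programme [14]; see also [7]. The proofs use that the orthant is semialgebraic. Example 6.1 in [3] suggests that general cones may behave differently: from order three on, the curvature of the cone matters and fixed multipliers no longer suffice.

We show that the answer depends on
$$d=\min\{n,m-1\}.$$
Call $C$ *round of class* $\mathcal C^r$ if the boundary of a compact base of $C$ is a $\mathcal C^r$ hypersurface with positive definite second fundamental form. Hölder classes are allowed.

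* If $d\le2$, the gap of order four is generically empty for every cone (Theorem 4.1).
* If $d\ge3$, every smooth round cone can be approximated by round cones of class $\mathcal C^{d-1}$ for which the gap persists at all orders on an open set of problems (Theorem 6.1, the main result).
* If $d\ge3$ and $C$ is round of class $\mathcal C^{d-1,\alpha}$, the gap of an explicit finite order generically contains no point where the Jacobian has rank at least $d$. It is generically empty if $m\ge2n-1$ or $n\ge2m-4$ (Theorem 5.1).

Section 2 describes the gap by scalarization, and Section 3 provides a perturbation lemma. Sections 4 and 5 contain the positive results. Section 6 constructs the persistent gap. Section 7 comments on the methods and their limits.

## 2 Scalarization and the gap

Fix a unit vector $e\in\operatorname{int}C$ and let $C'$ be the positive polar cone. Put
$$H=\{\xi\mid\langle\xi,e\rangle=1\},\qquad \Gamma=C'\cap H,\qquad \sigma(y)=\max_{\xi\in\Gamma}\langle\xi,y\rangle .$$
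Then $\Gamma$ is a convex body in $H$ and $\sigma$ is sublinear. Moreover $\{\sigma\le0\}=-C$, $\{\sigma<0\}=-\operatorname{int}C$, and
$$\sigma(y+se)=\sigma(y)+s.\tag{2}$$
As in [3], let $\phi(x)=\sigma(f(x)-f(x^0))$. Put
$$L_\nu(x^0)=\liminf_{x\to x^0}\frac{\phi(x)}{|x-x^0|^\nu}.$$
A w-minimizer satisfies $L_\nu\ge0$. The i-minimizers of order $\nu$ are exactly the points with $L_\nu>0$.

As long as the derivatives of lower order vanish, the lower derivative of order $i$ from [2] is
$$\phi^{(i)}_-(x^0,u)=\liminf_{(t,u')\to(0^+,u)}i!\,t^{-i}\phi(x^0+tu').$$
The necessary conditions of order $\nu$ say that the first nonzero term of $\phi_-^{(0)},\dots,\phi_-^{(\nu)}$ is not negative in any direction $u\ne0$. The sufficient conditions say that in each direction such a term exists and is positive. By compactness of the sphere, these mean $L_\nu\ge0$ and $L_\nu>0$ respectively. The gap is therefore
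$$G_\nu(f)=\{x^0\mid L_\nu(x^0)=0\},\qquad G_\infty(f)=\bigcap_\nu G_\nu(f).$$
Clearly $G_{\nu+1}\subset G_\nu$. If $G_\nu(f)=\emptyset$, then every w-minimizer is an i-minimizer of order $\nu$, and every other point violates the necessary conditions.

Let $J^k$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $k$ that vanish at $0$. Let $j^kf(x)\in J^k$ be the Taylor polynomial of $h\mapsto f(x+h)-f(x)$. Then $x\in G_k(f)$ if and only if $j^kf(x)$ belongs to
$$Z_k=\Big\{j\in J^k\ \Big|\ \liminf_{h\to0}|h|^{-k}\sigma(j(h))=0\Big\}.$$
The linear part of $j$ is always denoted by $A$.

**Lemma 2.1** *Let $j\in Z_k$ and $\Lambda=\{\xi\in\Gamma\mid A^T\xi=0\}$.*

*(a) The set $\Lambda$ is nonempty, so $\operatorname{rank}A\le d$. Also $\sigma(Ah)\geq 0$ for all $h$, with equality for some $h\ne0$.*

*(b) If $k=2$ and $j=A+Q$, then*
$$\min\Big\{\max_{\xi\in\Lambda}\langle\xi,Q(u)\rangle\ \Big|\ |u|=1,\ Au\in-C\Big\}=0 .$$

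*(c) For large $K$ we have $\liminf_{h\to0}|h|^{-k}\psi(h)=0$, where*
$$\psi(h)=\max\{\langle\xi,j(h)\rangle\mid\xi\in\Gamma,\ |A^T\xi|\le K|h|\}.$$

**Proof.** We have $\sigma(j(h))\ge-o(|h|^k)$. There are also $h_i\to0$ with $\sigma(j(h_i))=o(|h_i|^k)$ and $h_i/|h_i|\to\bar u$.

(a) It follows that $\sigma(Ah)\ge0$ for all $h$ and $\sigma(A\bar u)=0$. By separation, $0\in A^T\Gamma$.

(b) If $Au\in-C$, then
$$\sigma(j(tu+t^2v))\le t^2\sigma(Av+Q(u))+o(t^2).$$
Hence $\inf_v\sigma(Av+Q(u))\ge0$. By the minimax theorem this infimum equals $\max_{\Lambda}\langle\xi,Q(u)\rangle$. On the other hand, every $\xi\in\Lambda$ satisfies
$$\langle\xi,Q(\bar u)\rangle=\lim|h_i|^{-2}\langle\xi,j(h_i)\rangle\le0.$$

(c) Take $K>0$ such that, for $|v|\le|h|\le1$,
$$|j(h)-Ah|\le K|h|^2,\qquad |j(h+v)-j(h)-Av|\le K|h||v| .$$
The minimax theorem gives
$$\psi(h)=\inf_v\,[\sigma(j(h)+Av)+K|h||v|].$$
Testing with an element of $\Lambda$ gives $\sigma(j(h)+Av)\ge-K|h|^2$. So the bracket can be negative only if $|v|\le|h|$, and then it is at least $\sigma(j(h+v))\ge-o(|h|^k)$. Since $\psi\le\sigma\circ j$, the assertion follows. $\square$

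If $\operatorname{rank}A=m-1$, then $\Lambda$ is a single point $\xi^0$, called the *multiplier*. In this case $|A^T\xi|$ is comparable with $|\xi-\xi^0|$ on $H$. So (c) says that only the part of $\Gamma$ within distance $O(|h|)$ of $\xi^0$ matters.

## 3 Thin sets of jets

A set is *$b$-rectifiable* if it is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^b$.

Let $0<\alpha\le1$. Call $Y\subset J^k$ *$\alpha$-thin* if it is covered by countably many images of bounded subsets of $\mathbb R^{\dim J^k-n}$ under maps of the following kind: in a suitable basis, one coordinate is $\alpha$-Hölder and the others are Lipschitz. Thus 1-thin means $(\dim J^k-n)$-rectifiable.

The letter $\ell$ denotes one of the $2n$ linear forms $\pm h_i$, and $S_\ell=\{h\mid\ell(h)=\|h\|_\infty\}$. If a lower limit as in the definition of $Z_k$ is zero, then it is zero along some $S_\ell$, also with $\ell(h)$ in place of $|h|$.

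**Lemma 3.1** *Let $Y\subset J^k$ be $\alpha$-thin and let $N\ge k+1$. Suppose that $\nu>1+k/\alpha$, or that $\alpha=1$ and $\nu=k+1$. Then, for almost every $p\in J^N$, no point $x\in G_\nu(f+p)$ satisfies $j^k(f+p)(x)\in Y$.*

**Proof.** We may assume that $Y$ is the image of a single map $\Theta$. The correspondence $(x,p)\mapsto(x,j^N(f+p)(x))$ is a diffeomorphism of $\mathbb R^n\times J^N$, and it preserves volume for each fixed $x$.

$1^0$. *The case $\alpha=1$, $\nu=k+1$.* Extend $\Theta$ to a Lipschitz map on the whole space. Let $q$ denote the terms of degrees $k+1,\dots,N$. Consider the triples $(x,s,q)\in\mathbb R^{\dim J^N}$ with
$$\liminf_{h\to0,\ h\in S_\ell}\ell(h)^{-k-1}\sigma\big(\Theta(s)(h)+q(h)\big)=0 .$$
They form a Borel set. By (2), it meets each line in the direction $e\ell^{k+1}$ at most once, so it is null. The exceptional $p$ lie in locally Lipschitz images of these $2n$ null sets.

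$2^0$. *The case $\nu>1+k/\alpha$.* Covering the domain of $\Theta$ by cubes of side $\eta$ shows that the $\eta$-neighbourhood of $Y$ has volume $O(\eta^{n-1+\alpha})$. Restrict $x$ and $p$ to fixed balls and write $g=f+p$. For $r=2^{-i}$ put $\eta=r^{\nu-1}$ and
$$\mu_r(x,p)=\min\{\ell(h)^{-k-1}\sigma(g(x+h)-g(x))\mid h\in S_\ell,\ r\le\ell(h)\le2r\}.$$
This function is Lipschitz in $x$ with constant $O(r^{-k})$.

Suppose $x\in G_\nu(g)$ and $j^kg(x)\in Y$. Then $|\mu_r(x,p)|\le\eta r^{-k}$ for some $\ell$ and infinitely many $r$. For each such $r$, the nearest point $x'$ of the grid $\eta\mathbb Z^n$ satisfies
$$\operatorname{dist}(j^kg(x'),Y)=O(\eta),\qquad\mu_r(x',p)=O(\eta r^{-k}).\tag{3}$$
Adding $se\ell^{k+1}$ to $j^Ng(x')$ adds $s$ to $\mu_r(x',p)$ and preserves the $k$-jet. By Fubini's theorem, for fixed $x'$ the $p$ satisfying (3) have measure $O(\eta^{n+\alpha}r^{-k})$. Summing over the $O(\eta^{-n})$ grid points gives $O(r^{\alpha(\nu-1)-k})$. This is summable in $i$, and the Borel–Cantelli lemma applies. $\square$

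We use two consequences of the $\mathcal C^1$ cell decomposition theorem [1]. First, a semialgebraic function is Lipschitz on each of countably many sets covering its domain. Second, let $\mathcal Z\subset\mathbb R^r\times J^k$ be semialgebraic, with fibres over $\mathbb R^r$ of codimension at least $c$. Then $\mathcal Z$ is a finite union of cells, on each of which $j$ is a semialgebraic function of the base point and of at most $\dim J^k-c$ of its own coordinates. Together these give the following lemma.

**Lemma 3.2** *If $\mathcal Z$ is as above and $\Pi\subset\mathbb R^r$ is $b$-rectifiable, then $\mathcal Z\cap(\Pi\times J^k)$ is $(\dim J^k-c+b)$-rectifiable.*

The codimensions will come from the following observation. Let $\xi^0\in H$, and let $\Xi(r)\subset H$ be a semialgebraic family of nonempty compact sets. The jets $j\in J^k$ with
$$A^T\xi^0=0,\qquad\liminf_{h\to0,\ h\in S_\ell}\ \ell(h)^{-k}\max_{\xi\in\Xi(|h|)}\langle\xi,j(h)\rangle=0\tag{4}$$
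form a semialgebraic set of *codimension at least $n+k-1$*. Indeed, the first equation imposes $n$ linear conditions. Adding a nonzero combination of $e\ell^2,\dots,e\ell^k$ preserves the first equation and destroys the second, since it adds a term with a nonzero, possibly infinite, limit.

**Lemma 3.3** *(a) If $(n-d+1)(m-d+1)\ge n$, the matrices of rank less than $d$ form a 1-thin subset of $J^1$.*

*(b) The jets in $Z_m$ with $\operatorname{rank}A=m-1$ and multiplier interior to $\Gamma$ in $H$ form a 1-thin set.*

**Proof.** In (a) the set is algebraic, of the indicated codimension or empty.

In (b), Lemma 2.1(c) gives (4) with $k=m$ for some $\ell$ and some integer $K$, where $\Xi(r)$ is the ball in $H$ with centre $\xi^0$ and radius $Kr$. Apply Lemma 3.2 with $c=n+m-1$ and $b=m-1$. $\square$

## 4 Problems with arbitrary cones

**Theorem 4.1** *Let $n\le2$ or $m\le3$, and let $N\ge4$. For every cone $C$ and every smooth $f$, we have $G_4(f+p)=\emptyset$ for almost every $p\in J^N$.*

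**Proof.** Put
$$\mathcal N=\{(\xi,y)\mid\xi\in\Gamma,\ y\in-C,\ \langle\xi,y\rangle=0\}.$$
Write $y=z+se$ with $z\perp e$. Then $(\xi,y)\in\mathcal N$ exactly when $\xi$ is the metric projection of $\xi+z$ onto $\Gamma$ and $s=-\langle\xi,z\rangle$. So $\mathcal N$ is a locally Lipschitz image of $H$, and is $(m-1)$-rectifiable. The pairs with $|z|=1$ come from the boundary of a parallel body of $\Gamma$, and form an $(m-2)$-rectifiable set.

$1^0$. *The case $n=1$.* By Lemma 2.1(a), $Z_1\subset\partial C\cup(-\partial C)$. This set is 1-thin, and Lemma 3.1 applies.

$2^0$. *The case $n=2$.* Let $A+Q\in Z_2$. By Lemma 2.1(b) there are a unit vector $u$ and a pair $(\xi,y)\in\mathcal N$ with
$$Au=y,\qquad A^T\xi=0,\qquad\langle\xi,Q(u)\rangle=0 .$$
For fixed $(u,\xi,y)$ these equations have codimension $m+2$. The triples $(u,\xi,y)$ form an $m$-rectifiable set. So $Z_2$ is 1-thin by Lemma 3.2, and Lemma 3.1 applies.

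$3^0$. *The case $n\ge3$, $m\le3$.* Lemmas 3.3 and 3.1 dispose of all points except those with $\operatorname{rank}A=m-1$ and multiplier $\xi\in\partial\Gamma$. For $m=1$ there are no such points. For $m=2$ the set $\partial\Gamma$ has two elements, and each equation $A^T\xi=0$ defines a 1-thin subset of $J^1$.

Let $m=3$. The face $-C\cap\xi^\perp$ is a ray, except at the countably many corners of $\Gamma$, where it is generated by two vectors. So it equals $\operatorname{cone}\{y^1,y^2\}$, with $(\xi,y^1,y^2)$ in a 1-rectifiable set. By Lemma 2.1(b), the 2-jet at a point of the gap satisfies
$$A^T\xi=0,\qquad\min\{\langle\xi,Q(u)\rangle\mid|u|=1,\ Au\in\operatorname{cone}\{y^1,y^2\}\}=0 .$$
Adding $s|h|^2e$ to $Q$ adds $s$ to the minimum. Hence these semialgebraic conditions have codimension at least $n+1$. By Lemma 3.2 these 2-jets form a 1-thin set, and Lemma 3.1 completes the proof. $\square$

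## 5 Problems with round cones

**Theorem 5.1** *Let $d\ge3$, and let $C$ be round of class $\mathcal C^{d-1,\alpha}$ with $0<\alpha\le1$. Let $\nu>1+d/\alpha$ and $N\ge d+2$ be integers. For every smooth $f$ and almost every $p\in J^N$, the gap $G_\nu(f+p)$ contains no point at which the Jacobian of $f+p$ has rank at least $d$. If $m\ge2n-1$ or $n\ge2m-4$, then $G_\nu(f+p)=\emptyset$ for almost every $p\in J^N$.*

**Proof.** Put $k=d-1$ and note that $\nu\ge d+2$. The last assertion follows from the first by Lemmas 3.3(a) and 3.1. By Lemma 2.1(a), the first assertion concerns only points of rank exactly $d$.

$1^0$. *The case $d=n$.* By Lemma 3.1 it suffices to show that the jets in $Z_d$ with injective linear part form an $\alpha$-thin set. Fix such a jet $j^0$.

By Lemma 2.1(a) and roundness, $\operatorname{im}A$ is tangent to $-C$ and meets it in exactly one ray. Choose coordinates in $\mathbb R^n$ so that $A(1,0)$ generates this ray. By (2), $\sigma$ is of class $\mathcal C^{k,\alpha}$ near $A(1,0)$. By roundness, $w\mapsto\sigma(A(1,w))$ has a nondegenerate minimum at $0$.

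For small $\rho>0$, for $j$ near $j^0$ and for $t$ near $0$, put
$$V(j,t)=\min_{|w|\le\rho}\sigma\big(j(t,tw)/t\big).$$
The minimizer is of class $\mathcal C^{k-1,\alpha}$ by the implicit function theorem. The derivative of $V$ is the partial derivative of the minimized function at the minimizer. Hence $V$ is of class $\mathcal C^{k,\alpha}$.

Outside $\{(t,tw)\mid t>0,\ |w|\le\rho\}$ we have $\sigma(j(h))\ge c|h|$ for small $h$, with $c>0$. So $j\in Z_d$ implies $\liminf_{t\to0^+}t^{-k}V(j,t)=0$, that is,
$$\partial_t^iV(j,0)=0,\qquad i=0,\dots,k.$$
Adding $e\sum_{i=0}^kc_ih_1^{i+1}$ to $j$ adds $\sum c_it^i$ to $V$. These $k+1=n$ equations therefore express $n$ coordinates of $j$ as functions of the others. The last function is $\alpha$-Hölder and the rest are Lipschitz. Countably many neighbourhoods of jets $j^0$ cover the set in question, so it is $\alpha$-thin.

$2^0$. *The case $d=m-1$.* Interior multipliers are covered by Lemmas 3.3(b) and 3.1. It remains to show that the jets in $Z_d$ of rank $m-1$ with multiplier in $\partial\Gamma$ form an $\alpha$-thin set.

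The gradient of the support function of a base of $C$ is the inverse of its Gauss map [13, Section 2.5]. So this support function is of class $\mathcal C^{k,\alpha}$ off the origin, and $\partial\Gamma$ is of the same class. Cover $\partial\Gamma$ by finitely many affine charts of $H$ in which $\Gamma$ is the epigraph of a $\mathcal C^{k,\alpha}$ function $\beta(\eta)$, $\eta\in\mathbb R^k$. For $\xi^0=(\eta,\beta(\eta))$, a function $P$ and an integer $K$, put
$$\Xi_P(r)=\{(\eta+a,P(a)+b)\mid|a|\le Kr,\ 0\le b\le Kr\}.$$

Let $j\in Z_{k+1}$ have the multiplier $\xi^0$. By Lemma 2.1(c), it satisfies (4) at order $k+1$ with $P=\beta(\eta+\cdot)$, for some $K$ and $\ell$. Replacing $P$ by its Taylor polynomial $P_i(\eta)$ of degree $i\le k$ changes the maximum by $o(|h|^{i+1})$. This has two consequences.

First, the truncation $\bar j\in J^k$ of $j$ satisfies (4) at order $k$ with $P=P_{k-1}(\eta)$. This polynomial is a Lipschitz function of $\eta$. By Lemma 3.2 with $c=n+k-1$ and $b=k$, the pairs $(\eta,\bar j)$ form a $(\dim J^k-n+1)$-rectifiable set.

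Second, $j$ satisfies (4) at order $k+1$ with $P=P_k(\eta)$. Include $e\ell^{k+1}$ in a basis of the homogeneous maps of degree $k+1$. By (4), its coefficient in $j$ is a semialgebraic function of $\eta$, $P_k(\eta)$ and the other coefficients. That function is Lipschitz on countably many pieces, and $P_k$ is $\alpha$-Hölder in $\eta$.

So the jets are parametrized by $\dim J^{k+1}-n$ variables, with one Hölder coordinate and the others Lipschitz. They form an $\alpha$-thin set. $\square$

## 6 Problems with a persistent gap

The next theorem shows that the dimensions in Theorem 4.1 cannot be enlarged, and that $\alpha=0$ cannot be allowed in Theorem 5.1.

**Theorem 6.1** *Let $d\ge3$, and let $C_0$ be a round cone of class $\mathcal C^\infty$, for instance the Lorentz cone. There are round cones $C$ of class $\mathcal C^{d-1}$, arbitrarily $\mathcal C^{d-1}$-close to $C_0$, with the following property.*

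*There is a nonempty set $\mathcal U$ of smooth maps $\mathbb R^n\to\mathbb R^m$, open for the $\mathcal C^{d+1}$ norm on a ball, such that for every $f\in\mathcal U$ the set $G_\infty(f)$ contains a strict minimizer and a point which is not a w-minimizer. The Jacobian has rank $d$ at both points.*

We first treat a scalar parametric problem. Put $k=d-1\ge2$, and let $\|\cdot\|$ be the largest of the supremum norms of the partial derivatives of order at most $k$.

Take two distinct boundary rays of $-C_0$. Choose linear coordinates $(t,Y,z)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$ in which they are the positive $t$-axis and the negative $z$-axis, with tangent hyperplanes $z=0$ and $t=0$. Then $-C_0=K(R_0)$, where
$$K(R)=\{(t,Y,z)\mid t>0,\ z+tR(Y/t)\le0\}\cup\{(0,0,z)\mid z\le0\}.$$
The function $R_0$ is smooth on $\mathbb R^{m-2}$, has positive definite Hessian, and attains its minimum $0$ at $0$. We normalize $\nabla^2R_0(0)$ to be the identity, and write $Y/t=(w,w')\in\mathbb R^k\times\mathbb R^{m-1-d}$. By convexity there is $c_0>0$ with
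$$R_0(w,w')>c_0\big(2+|(w,w')|\big)\quad\text{for }|(w,w')|\ge1.\tag{5}$$

For a function $g$ of $a=(s,y)\in\mathbb R\times\mathbb R^k$ put
$$\Delta g(a,t,w)=\frac{g(a+t(1,w))-g(a)}t=\int_0^1Dg\big(a+rt(1,w)\big)(1,w)\,dr .$$
Let $R^*$ be the convex conjugate of $R_0(\cdot,0)$, and let $b(s)=(s,s^2,\dots,s^k)$. Our model is
$$g_0(s,y)=sR^*(b(s))-\langle b(s),y\rangle,\qquad F_0(a,t,w)=\Delta g_0(a,t,w)+R_0(w,0).$$
The terms of $F_0$ that depend on $w$ are $R_0(w,0)-\langle b(s+t),w\rangle$. Hence
$$\operatorname*{argmin}_wF_0=\nabla R^*(b(s+t)),\qquad\min_wF_0((0,y),t,w)=-\sum_{i=1}^ky_it^{i-1}.\tag{6}$$

Let $D=\{|a|\le\delta,\ |t|\le\delta,\ |w|\le1\}$. For $F\in\mathcal C^k(D)$ put $V_F(a,t)=\min_wF(a,t,w)$. Choose $\delta$, and then an open ball $\mathcal O\subset\mathcal C^k(D)$ about $F_0$, so small that $|Dg_0|<c_0$ for $|a|\le3\delta$ and the following hold for all $F\in\mathcal O$:

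* $F$ is uniformly strongly convex in $w$;
* the minimizer $w_F(a,t)$ satisfies $|w_F|\le1/2$;
* its first coordinate $v_F$ satisfies $1/2\le\partial_tv_F\le2$.

The minimizer is of class $\mathcal C^{k-1}$. Since $DV_F=D_{(a,t)}F(\cdot,w_F)$, the function $V_F$ is of class $\mathcal C^k$. In these norms both are bounded on $\mathcal O$ and continuous in $F$. So the map
$$\Psi_F(a)=\big(v_F,\ V_F,\ \partial_tV_F,\dots,\partial_t^{k-1}V_F\big)(a,0)\in\mathbb R^{k+1}$$
depends continuously on $F$ in the $\mathcal C^1$ norm.

By (6), $\Psi_{F_0}(0)=0$ and $D\Psi_{F_0}(0)$ is invertible. After shrinking $\mathcal O$, all the $\Psi_F$ have local inverses on a common neighbourhood of $0$, with a common Lipschitz constant. For $\theta$ in a small compact interval $I$ centred at $0$ and for $0\le t\le\delta$, define $a_F(\theta)=\Psi_F^{-1}(\theta,0,\dots,0)$ and
$$W_F(\theta,t)=\frac{k!}{t^k}V_F(a_F(\theta),t)=\int_0^1k(1-r)^{k-1}\,\partial_t^kV_F(a_F(\theta),rt)\,dr.\tag{7}$$
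The integral defines $W_F$ at $t=0$ and shows that it is jointly continuous in $(F,\theta,t)$.

Put $\omega(t)=\exp(-1/t)$, with $\omega(0)=0$. For $\kappa\in\{0,1\}$ let $E_F=W_F+\kappa\omega$. The two values of $\kappa$ will produce the two points in the theorem. Call $\theta\in\operatorname{int}I$ *admissible* for $F$ if $E_F(\theta,\cdot)>0$ on $[0,\delta]$.

We perturb $F$ by the functions
$$U_{\varepsilon,\lambda}(w_1)=\varepsilon\lambda^k\sin(w_1/\lambda-k\pi/2),\qquad0<\lambda\le1 .$$
They satisfy $\|U_{\varepsilon,\lambda}\|\le\varepsilon$, and their $k$-th derivative is $\varepsilon\sin(w_1/\lambda)$.

**Lemma 6.2** *Fix $\kappa$. Let $\theta_0$ be admissible for $F\in\mathcal O$, with $\gamma=E_F(\theta_0,0)<2^{-k}\varepsilon$. Let $\|F_i-F\|\to0$ and $\lambda_i\to0$, and suppose $\tilde F_i=F_i+U_{\varepsilon,\lambda_i}\in\mathcal O$. Write $E_i=E_{\tilde F_i}$ and $I_i=[\theta_0-3\pi\lambda_i,\theta_0+3\pi\lambda_i]$. Then the following hold for every $\tau\in(0,\delta]$.*

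*(a) $E_i(\theta,t)\to E_F(\theta_0,t)$ uniformly on $I_i\times[\tau,\delta]$.*

*(b) For large $i$, some $\theta\in I_i$ is admissible for $\tilde F_i$ and satisfies $E_i(\theta,0)<\tau$.*

*(c) For large $i$, some $\theta\in I_i$ is admissible for $\tilde F_i$, satisfies $E_i(\theta,0)<2^{k+1}\varepsilon$, and has $E_i(\theta,t)<\omega(t)/2$ for some $t\in(0,\tau)$.*

**Proof.** $1^0$. *Behaviour away from $t=0$.* We have $\tilde F_i\to F$ in $\mathcal C^{k-1}$, so the minimizers and the minimal values converge uniformly. The minimal values are bounded in $\mathcal C^k$, hence converge in $\mathcal C^{k-1}$. Therefore $\Psi_{\tilde F_i}\to\Psi_F$ uniformly, and $a_{\tilde F_i}(\theta)\to a_F(\theta_0)$ uniformly on $I_i$. This proves (a).

Consequently there are $\tau_i\to0$ with $\tau_i\ge4\pi\lambda_i$ such that, for large $i$,
$$E_i>0\quad\text{on }I_i\times[\tau_i,\delta].\tag{8}$$

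$2^0$. *Behaviour near $t=0$.* Let $\theta\in I_i$ and $a=a_{\tilde F_i}(\theta)$. Write
$$V(t)=V_{\tilde F_i}(a,t),\qquad v(t)=v_{\tilde F_i}(a,t),\qquad \zeta(t)=(a,t,w_{\tilde F_i}(a,t)),$$
so that $v(0)=\theta$. Let $\zeta_0$ be the corresponding curve for $F$ and $\theta_0$. Put $c=\partial_tv_F(a_F(\theta_0),0)$ and $S=\sin(v/\lambda_i)$. We claim that, for a constant $\beta\ge0$,
$$V^{(k)}=\gamma+\varepsilon c^{k-1}v'S+o(1),\qquad c=v'(1+\beta\varepsilon S)+o(1),\tag{9}$$
uniformly on $I_i\times[0,\tau_i]$ as $i\to\infty$.

The linear forms $D\tilde F_i(\zeta)$ and $D^2\tilde F_i(\zeta)[\zeta',\cdot]$ vanish on the $w$-directions.

Let $k\ge3$. For a smooth function, the terms with $\zeta^{(k-1)}$ and $\zeta^{(k)}$ therefore drop out of the chain rule for $V^{(k)}$. Each $\zeta^{(l)}$ is expressed through derivatives of the function of order at most $l+1$. Thus $V^{(k)}$ equals $D^k\tilde F_i[\zeta',\dots,\zeta']$ plus a continuous function of the derivatives of order less than $k$ at $\zeta$. This formula extends to $\mathcal C^k$ functions by approximation. The derivatives of order less than $k$ converge, so $v'=c+o(1)$ and (9) holds with $\beta=0$.

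Let $k=2$. Since $\zeta'-\zeta_0'(0)$ is a $w$-direction,
$$V''=D^2\tilde F_i(\zeta)[\zeta',\zeta_0'(0)]=D^2F(\zeta_0(0))[\zeta',\zeta_0'(0)]+\varepsilon cv'S+o(1).$$
The first term on the right equals $\gamma$. Now let $T=D^2_{ww}F(\zeta_0(0))$, and let $\dot w$ and $\dot w_0$ be the $w$-parts of $\zeta'$ and $\zeta_0'(0)$. Differentiating the stationarity conditions gives
$$T\dot w+\varepsilon Sv'\,(1,0,\dots,0)=T\dot w_0+o(1).$$
This yields the second formula in (9) with $\beta=(T^{-1})_{11}$.

Combining the two formulas in (9), we get
$$V^{(k)}=Bv'\big(\rho+\sin(v/\lambda_i)+o(1)\big),\qquad B=\frac{\varepsilon(c^k+\beta\gamma)}c,\quad\rho=\frac{\gamma}{\varepsilon(c^k+\beta\gamma)}.\tag{10}$$
Here $0<\rho<1$, because $0<\gamma<2^{-k}\varepsilon$ and $c\geq1/2$.

$3^0$. *Proof of (b).* Write $\theta=\lambda_i(2\pi N_i+\varphi)$, where $N_i$ is an integer with $|2\pi N_i\lambda_i-\theta_0|\le\pi\lambda_i$. Put
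$$X(\varphi)=\rho\varphi-\cos\varphi,\qquad\varphi_-=-\arcsin\rho,\qquad\varphi_+=\pi+\arcsin\rho .$$
Then $X'>0$ on $(\varphi_-,\varphi_+)$, $X'<0$ on $(\varphi_+,\varphi_-+2\pi)$, and $X(\varphi+2\pi)=X(\varphi)+2\pi\rho$.

Fix $\varphi_1>\varphi_-$ so close to $\varphi_-$ that $X(\varphi_1)<X(\varphi_-+2\pi)$ and $2BX'(\varphi_1)<\tau$. The quotient $(X(\varphi_1+r)-X(\varphi_1))/r$ is positive for $r>0$ and has positive limits at $0$ and $\infty$. So its infimum is positive.

For $\varphi=\varphi_1$, integrate (10) with $r=(v(t)-\theta)/\lambda_i$. On $[0,\tau_i]$ this gives
$$V^{(k-1)}(t)=B\lambda_i\big(X(\varphi_1+r)-X(\varphi_1)+o(1)\,r\big)\ge c_1t,\qquad c_1>0 .$$
The lower derivatives of $V$ vanish at $0$, so $E_i(\theta,\cdot)\ge c_1$ on $[0,\tau_i]$. By (8), $\theta$ is admissible. By (10), $E_i(\theta,0)<\tau$.

$4^0$. *Proof of (c).* Let $\varphi=\varphi_2=\varphi_+-\eta$ with small $\eta>0$. Let $t\le4\pi\lambda_i$ be the time at which $v/\lambda_i-2\pi N_i$ reaches $\varphi_-+2\pi$. On $[0,t]$ we have $\rho+S\le\eta$.

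On the middle third of $[\varphi_+,\varphi_-+2\pi]$, the function $X'$ is below a negative constant. Since $1/2\le v'\le2$, the corresponding part of $[0,t]$ has relative length bounded below independently of $\eta$ and $i$. So (7) and (10) give
$$E_i(\theta,t)\le2B\eta-c_2+o(1),$$
with $c_2>0$ independent of $\eta$. Fix $\eta$ so small that $2B\eta<c_2$ and $\varphi_2>\varphi_1$. Then $\varphi_2$ gives an inadmissible $\theta$ for large $i$.

Admissibility is an open condition. As $\varphi$ increases from $\varphi_1$ to $\varphi_2$, there is therefore a first inadmissible point $\theta^*$. The function $E_i(\theta^*,\cdot)$ is nonnegative and vanishes at some $t^*$. By (8), $t^*<\tau_i$. Since $X'>0$ on $[\varphi_1,\varphi_2]$, (10) shows that $t^*>0$.

Any $\theta$ slightly smaller than $\theta^*$ is admissible and has $E_i(\theta,t^*)<\omega(t^*)/2$. Finally, (9) gives $E_i(\theta,0)\le\gamma+2^k\varepsilon+o(1)<2^{k+1}\varepsilon$. $\square$

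Part (c) creates a near contact at a new small scale. Part (b) makes $E(\theta,0)$ small again, so that the next oscillation may have a smaller amplitude. We now alternate the two steps, for a compact set of functions $F$ at once. Put $M=2^{2k+1}$.

**Lemma 6.3** *Let $\varepsilon_1>0$, and let $\mathcal K$ be a compact subset of $\mathcal C^k(D)$ whose closed $2(1+M)\varepsilon_1$-neighbourhood lies in $\mathcal O$. Suppose that $0<W_F(0,t)<2^{-k}\varepsilon_1$ for all $F\in\mathcal K$ and $t\in[0,\delta]$.*

*Then there is a $\mathcal C^k$ function $U(w_1)$ on $\mathbb R$, with $\|U\|\le2(1+M)\varepsilon_1$, having the following property. For all $F\in\mathcal K$ and $\kappa\in\{0,1\}$ there are $\theta\in I$ and $t_l\to0^+$ such that*
$$E_{F+U}(\theta,t)>0\quad(0<t\le\delta),\qquad E_{F+U}(\theta,t_l)\le\omega(t_l)/2 .$$

**Proof.** Put $\varepsilon_j=2^{1-j}\varepsilon_1$ and $U_0=0$. We construct functions $U_j$ and numbers $\eta_j>0$ with the following property. For each $(F,\kappa)$ some $\theta$ is admissible for $F+U_j$, and $E=E_{F+U_j}(\theta,\cdot)$ satisfies $E(0)<2^{-k}\varepsilon_{j+1}$ and, for $1\le l\le j$,
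$$E>\eta_l\ \text{ on }[\delta/l,\delta],\qquad E(t)<\omega(t)/2\ \text{ for some }t\in[\eta_l,\delta/l].\tag{11}$$
For $j=0$ take $\theta=0$.

Suppose $U_j$ has been constructed, and put $U'=U_j+U_{\varepsilon_{j+1},\lambda}$. We claim that if $\lambda$ is small, then each $(F,\kappa)$ has an admissible point for $F+U'$ such that

* (11) holds for $l\le j$;
* $E(0)<2^{k+1}\varepsilon_{j+1}$;
* $E(t)<\omega(t)/2$ for some $t\in(0,\delta/(j+1))$.

Otherwise there would be counterexamples $(F_i,\kappa,\lambda_i)$ with $\lambda_i\to0$ and $F_i\to F\in\mathcal K$. This contradicts Lemma 6.2(a),(c), applied to $F+U_j$.

For each $(F,\kappa)$, the point obtained satisfies (11) also for $l=j+1$, with some $\eta_{j+1}>0$. The same point and the same number serve for all functions near $F$. By compactness, one $\eta_{j+1}$ serves for all of $\mathcal K$.

Now $2^{k+1}\varepsilon_{j+1}=2^{-k}M\varepsilon_{j+1}$. The same compactness argument, with Lemma 6.2(a),(b), shows that
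$$U_{j+1}=U'+U_{M\varepsilon_{j+1},\lambda'}$$
has the required property for small $\lambda'$.

Since $\|U_{j+1}-U_j\|\le(1+M)\varepsilon_{j+1}$, the $U_j$ converge in $\mathcal C^k$ to a function $U$ with the stated bound. Given $(F,\kappa)$, let $\theta$ be a cluster point of the points found at the successive stages. By continuity, (11) holds in the limit for every $l$, with non-strict inequalities. $\square$

**Proof of Theorem 6.1.** $1^0$. *The problems and the cone.* Let $\chi$ be a smooth function on $\mathbb R^{m-2}$ with compact support, with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Take $\varepsilon_1>0$ so small that:

* the closed ball of radius $(3+2M)\varepsilon_1$ about $F_0$ lies in $\mathcal O$;
* $\|U\|\le2(1+M)\varepsilon_1$ implies that $|U|\le c_0$ and that $R_0+\chi U$ has positive definite Hessian.

Write $x=(a,x')\in\mathbb R^d\times\mathbb R^{n-d}$. For small $\gamma>0$, take a smooth map given for $|x|\le4\delta$ by
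$$f^*(a,x')=\big(a,\ 0,\ g_0(a)+\gamma s^{k+1}+|x'|^2\big)\in\mathbb R^d\times\mathbb R^{m-1-d}\times\mathbb R .$$
By the definition of $d$, the variable $x'$ or the middle block is absent. Let $\mathcal U$ be a small neighbourhood of $f^*$ for the $\mathcal C^{k+2}$ norm on this ball.

For $f\in\mathcal U$, use the first $d$ components of $f$, together with $x'$, as new coordinates. Then
$$f=(a,\ g_1(a),\ g_2(a,x')).$$
The function $g_2$ is strongly convex in $x'$. Let $x'(a)$ be its minimizer and $g(a)$ its minimal value. The functions $g$ and $g_1$ are $\mathcal C^{k+2}$-close to $g_0+\gamma s^{k+1}$ and $0$. So we may assume $|Dg|\le c_0$ and $|\Delta g_1|\le1/2$. Put
$$F_f=\Delta g+R_0(w,\Delta g_1).$$

These functions are bounded in $\mathcal C^{k+1}(D)$, so their closure $\mathcal K$ in $\mathcal C^k(D)$ is compact. By (6), the function $F=F_{f^*}$ has $a_F(0)=0$ and $W_F(0,t)\equiv k!\,\gamma$. Choosing first $\gamma$ and then $\mathcal U$ small, we meet the hypotheses of Lemma 6.3.

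Let $U$ be the function from that lemma, and define
$$R=R_0+\chi U,\qquad C=-K(R).$$
This cone agrees with $C_0$ near the $z$-axis and is round of class $\mathcal C^k$. It tends to $C_0$ in $\mathcal C^k$ as $\varepsilon_1\to0$.

$2^0$. *The two points.* Given $f\in\mathcal U$ and $\kappa$, put $F=F_f+U$ and take $\theta$ and $t_l$ from Lemma 6.3. Let $a=a_F(\theta)$ and $x^0=(a,x'(a))$. For $x=(a+(t,y),x')$ near $x^0$, write $f(x)-f(x^0)=(t,Y,z)$. Then
$$z\ge g(a+(t,y))-g(a)\ge-c_0|(t,y)|.\tag{12}$$
If $t>0$ and $(w,w')=Y/t$ lies in the unit ball, then $w'=\Delta g_1(a,t,w)$ and
$$z+tR(Y/t)\ \ge\ tF(a,t,w)\ \ge\ \frac{t^{k+1}}{k!}\,W_F(\theta,t).\tag{13}$$

Equality holds in (13) when $w=w_F(a,t)$ and $x'$ is the minimizer of $g_2$. For $t=t_l$ this gives points $x^l\to x^0$ with $|x^l-x^0|$ comparable to $t_l$. For both values of $\kappa$ we have $|W_F(\theta,t_l)|\le\omega(t_l)$. Since $\sigma$ is Lipschitz and vanishes on $-\partial C$,
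$$\phi(x^l)=O(\omega(t_l)).\tag{14}$$

Now suppose that $x\ne x^0$ and $(t,Y,z)\in-C$. If $t=0$, then $Y=0$, and uniqueness of the minimizer $x'(a)$ gives $z>0$, which is impossible. So $t>0$. By (12), $R(Y/t)\le c_0(1+|Y/t|)$, and then (5) gives $|Y/t|<1$. Thus (13) applies, and its left side is nonpositive.

For $\kappa=0$ the right side of (13) is positive. So no such $x$ exists, and $x^0$ is a strict minimizer. By (14), it belongs to $G_\infty(f)$.

For $\kappa=1$ the right side is at least $-t^{k+1}\omega(t)$. Hence $\phi(x)\ge-o(|x-x^0|^\nu)$ for every $\nu$, and (14) again gives $x^0\in G_\infty(f)$. But $W_F(\theta,t_l)\le-\omega(t_l)/2<0$, so $f(x^l)-f(x^0)\in-\operatorname{int}C$. Thus $x^0$ is not a w-minimizer.

At both points the Jacobian has rank at least $d$ by construction, and at most $d$ by Lemma 2.1(a). $\square$

Theorems 4.1 and 6.1 give the following dichotomy. Density refers to locally uniform convergence of all derivatives.

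**Corollary 6.4** *The following are equivalent.*

*(i) For every pointed closed convex cone $C\subset\mathbb R^m$ with nonempty interior, the maps all of whose w-minimizers are i-minimizers of some finite order are dense in $\mathcal C^\infty(\mathbb R^n,\mathbb R^m)$.*

*(ii) $n\le2$ or $m\le3$.*

## 7 Comments

The conditions of [3] have no gap as a characterization of i-minimizers of a prescribed order, and Theorem 6.1 is consistent with this. It shows that these minimizers, taken over all orders, can fail to exhaust the efficient points on an open set of problems.

A change of derivative does not remove the difficulty. Any characterization of isolated minimizers of finite order, such as Ivanov's [6] applied to $\phi$, misses the strict minimizer constructed above. Even the full Taylor series of $f$ does not decide there. By (14), subtracting $\exp(-|x-x^0|^{-1/2})\,e$ from $f$ destroys w-minimality, although it leaves the series unchanged.

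Several ingredients are borrowed.

* Counting dimensions of semialgebraic sets of jets is the method of Wan [15].
* Lemma 2.1(b) is a form of the known second-order conditions; compare [4].
* The parametrization of $\mathcal N$ is Minty's [10].
* Genericity under almost all polynomial perturbations is prevalence in the sense of [5], and the covering argument in Lemma 3.1 is of the kind used in [12].

The function $U$ is a lacunary series of Weierstrass type. Theorem 6.1 is analogous to Newhouse's persistent tangencies [11], and the smoothness threshold recalls Whitney's example [16]. Neither of these results is used in the proofs.

Theorem 5.1 has two limitations. The bound on $\nu$ is not claimed to be optimal. Also, when $m<2n-1$ and $n<2m-4$, points where the Jacobian has rank less than $d$ are not covered, and we do not know whether they require a smoother cone. Corollary 6.4 is not affected by either limitation.
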